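# Large deviations of the kernel density estimator in $L^1$ can fail at every level for exponentially ϕ-mixing processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $J_n$ be the $L^1$ error of the kernel density estimator, with a probability kernel and bandwidths $h_n\to0$, $nh_n^d\to\infty$. For every $c>0$ and every marginal density we construct a stationary process with $\phi_k\le e^{-ck}$ such that $n^{-1}\log\mathbb P(J_n>\delta)$ converges for no $\delta\in(0,2)$. The mixing rate is sharp: the limit exists at all these levels for every stationary process with $\inf_k\phi_k^{1/k}=0$. We also show that, for every stationary ϕ-mixing process, the lower limit is at least $-(1+o(1))\delta^2/2$ as $\delta\to0$.

**Keywords:** kernel density estimator, ϕ-mixing, large deviations, counterexample.

**AMS Mathematical Subject Classification:** 62G07, 60F10, 60G10.

## 1 Introduction

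Let $(X_i)$ be a strictly stationary sequence in $\mathbb R^d$ with marginal law $d\mu=f\,dx$, and let $L_n=\frac1n\sum_{i=1}^n\delta_{X_i}$. Throughout, the kernel and the bandwidths satisfy

(H1) $K\ge0$, $\int K\,dx=1$;

(H2) $h_n\to0$, $nh_n^d\to\infty$.

With $K_h=h^{-d}K(\cdot/h)$, the kernel estimator and its error are
$$f_n^*=K_{h_n}*L_n,\qquad J_n=\int|f_n^*-f|\,dx\in[0,2].$$
Put $\mathrm{kl}(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$ and
$$I_0(\delta)=\min_{0<p<1-\delta/2}\mathrm{kl}(p+\delta/2,\,p),\qquad 0<\delta<2.$$
This function is convex, hence continuous, and $I_0(\delta)\sim\delta^2/2$ at $0$. For independent samples, Devroye [5] showed that $\mathbb P(J_n>\delta)$ decays exponentially, and Louani [11] found the exponent.

**Theorem 1.1** ([11]). *If $(X_i)$ is i.i.d., then for $0<\delta<2$ the limit*
$$\lim_{n\to\infty}\frac1n\log\mathbb P(J_n>\delta)\tag{1.1}$$
*exists and equals $-I_0(\delta)$.*

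Lei and Wu [9] proved exponential decay for ϕ-mixing sequences with $\sum\phi_k<\infty$. They presented this as a first step and asked how to extend large deviation results such as Theorem 1.1 to ϕ-mixing samples. Extensions were later obtained for classes of uniformly ergodic [10] and reversible [8] Markov processes.

The closest earlier results concern sums and empirical measures. Bryc [2] and Bryc and Dembo [3] proved large deviation principles when $k^{-1}\log\phi_k\to-\infty$. Markov chains without such a principle appear in [1], [3], [4], and those of [3] are Doeblin recurrent. These examples do not decide the matter for $J_n$, which is a supremum over all Borel sets. Moreover, uniformly ergodic chains behave well near the mean: by Nagaev's perturbation method [12], the normalized log-Laplace transform of a bounded additive functional converges in a neighbourhood of $0$. One might therefore expect (1.1) to exist for small $\delta$ under exponential ϕ-mixing.

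In this Note we show that it can fail at all levels at once, and we determine exactly which ϕ-mixing rates guarantee its existence.

## 2 Main results

As usual, $\phi_k$ is the supremum of $|\mathbb P(F\mid E)-\mathbb P(F)|$ over all $m$, all $E\in\sigma(X_i;i\le m)$ of positive probability and all $F\in\sigma(X_i;i\ge m+k)$.

**Theorem 2.1.** *Let $c>0$ and let $f$ be a density on $\mathbb R^d$. There is a stationary sequence with marginal density $f$ and $\phi_k\le e^{-ck}$ for all $k\ge1$ such that, for all $K$ and $(h_n)$ satisfying (H1), (H2) and all $\delta\in(0,2)$,*
$$\liminf_{n\to\infty}\frac1n\log\mathbb P(J_n>\delta)\le-I_0(\delta)<\limsup_{n\to\infty}\frac1n\log\mathbb P(J_n>\delta).\tag{2.1}$$

**Theorem 2.2.** *Let $(X_i)$ be stationary with a marginal density and $\inf_k\phi_k^{1/k}=0$. Under (H1), (H2), the limit (1.1) exists for all $\delta\in(0,2)$. It equals $-I(\delta)$, where $I$ is continuous, does not depend on $K$ or $(h_n)$, and satisfies $0<I\le I_0$.*

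Together these theorems give an exact criterion.

**Corollary 2.3.** *Fix $f$, $\delta\in(0,2)$, numbers $b_k\ge0$, and $K$, $(h_n)$ satisfying (H1), (H2). The limit (1.1) exists for all stationary sequences with marginal density $f$ and $\phi_k\le b_k$ $(k\ge1)$ if and only if $\inf_kb_k^{1/k}=0$.*

Even without a limit, the speed $n$ obtained in [9] cannot be improved at small levels for any ϕ-mixing process.

**Theorem 2.4.** *Let $(X_i)$ be stationary with a marginal density and $\phi_k\to0$. Under (H1), (H2),*
$$\liminf_{\delta\to0}\ \frac1{\delta^2}\liminf_{n\to\infty}\frac1n\log\mathbb P(J_n>\delta)\ge-\frac12 .$$

Independent samples attain equality. Finally, our construction shows that the consequence of Nagaev's method recalled above does not follow from exponential ϕ-mixing alone.

**Proposition 2.5.** *For every $c>0$ there is a bounded stationary real sequence $(Y_t)$ with $\phi_k\le e^{-ck}$ such that $n^{-1}\log\mathbb E\,e^{\lambda(Y_1+\dots+Y_n)}$ converges for no real $\lambda\ne0$.*

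**Remarks:** Theorem 2.2 combines the blocking idea of [2], [3] with the union bound of [9] and a random choice of sets. The main new point is the construction in Section 3. It borrows two devices from elsewhere: sums over disjoint sets with signed weights, as in the hard-core lattice gas (see [13]), and an identity, (3.6), modelled on the fixed-share rule of Herbster and Warmuth [6].

## 3 Some measures on sequences of signs

In this section $x=(x_t)$ is a sequence of signs $\pm1$, and $\omega=(\omega_t)$ is a sequence in a finite set, called the environment. Intervals consist of integers. Densities are taken with respect to uniform signs, and $\Pi_B$ is the uniform average over $(x_t)_{t\in B}$. An *$\omega$-product law* is one under which the $x_t$ are independent, and $x_t,x_{t'}$ have the same law whenever $\omega_t=\omega_{t'}$.

We first build a weight that grows exponentially when a short unbiased stretch is followed by a long biased one. Its increments have mean zero when the bias is constant in time. They also vanish when a long enough gap is averaged out.

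**Lemma 3.1.** *Let $c\ge1$, $0<\beta\le1/4$ and $0<\eta<1$. There are $\varepsilon,\theta\in(0,1/10]$ and infinitely many integers $N$, called admissible, with the following properties. The number $N'=\varepsilon N$ is a positive integer. There are functions $w_s,V_s$ of $(x_t,\omega_t)_{1\le t\le s}$ such that*
$$V_1=1,\qquad V_s=(1-\theta^2)V_{s-1}+w_s\quad(s\ge2),\qquad w_s=0\ \text{ unless }N<s\le2N,\tag{3.1}$$
*and:*

*(a) $V_s>0$ and $|w_s|\le e^N$.*

*(b) $\Pi_{\{s\}}w_s=\Pi_{[1,2N']}w_s=0$, and $w_s$ has mean zero under every $\omega$-product law.*

*(c) For all $t\ge1$ and $k\ge0$,*
$$\sum_{s>t+k}\Pi_{(t,s]}\big|\Pi_{(t,t+k]}w_s\big|\le\eta e^{-ck}V_t .$$

*(d) Let $\omega$ be stationary and ergodic, and fix $b\in[3\beta,1]$. Let the $x_t$ be independent of each other and of $\omega$, with mean $0$ for $t\le N'$ and mean $b$ for $t>N'$. Then $\mathbb E\log V_{2N}\ge\theta\beta N$ for all large admissible $N$.*

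*Proof.* **Step 1: definitions.** Put $\kappa=\beta^2/4$ and take $\varepsilon\le\kappa/(50c)$ with $1/\varepsilon$ a positive integer. Define lengths by $\ell_j=\ell_1+\lfloor\varepsilon(\ell_1+\dots+\ell_{j-1})\rfloor$, with the integer $\ell_1$ so large that $\sum_je^{-\kappa\ell_j/2}\le1/20$. Choose $\theta>0$ with
$$\theta\le\frac{\kappa\varepsilon}{24},\qquad \frac{2\theta e^{(1+2c)\ell_1}}{1-e^{-\kappa/10}}\le\eta.\tag{3.2}$$
Call $N$ admissible if $N'$ is an integer and $N'\ge\ell_1$. Put $M=[1,2N']$.

For $N<s\le2N$, tile $(-\infty,s)$ from right to left by intervals of lengths $\ell_1,\ell_2,\dots$. Let $\mathcal B_s$ consist of $M$ and the tiles contained in $(2N',s)$. With $\rho_B=e^{-\kappa|B|/2}$ we have
$$s-\min B\le2|B|/\varepsilon\quad(B\in\mathcal B_s),\qquad\sum_{B\in\mathcal B_s}\rho_B\le1/10.\tag{3.3}$$

For a tile $B$, let $P_B=\Pi_B$ and $G_B=\{\sum_{t\in B}x_t\ge\beta|B|\}$. Let $P_M$ average over those permutations of the coordinates in $M$ that preserve $\omega|_M$. Put
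$$S=\sum_{N'<t\le2N'}x_t,\qquad G_M=\{S-P_MS\ge\beta N'\}.$$
The $P_B$, $B\in\mathcal B_s$, are commuting positive projections, and
$$P_B1_{G_B}\le e^{-\kappa|B|}.$$
For tiles this is Hoeffding's inequality. For $M$, a random permutation turns $S$ into a sum of independent samples drawn without replacement, one for each value of $\omega$, of total size $N'$. The Laplace transform of each is bounded by that for sampling with replacement [7, Theorem 4]. This gives the bound $e^{-\beta^2N'/2}=e^{-\kappa|M|}$.

Put $G^s=\bigcap_{B\in\mathcal B_s}G_B$ and complete the recursion (3.1) by
$$w_s=\theta x_s\Big[\prod_{B\in\mathcal B_s}(\mathrm{Id}-P_B)\Big]\big(V_{s-1}1_{G^s}\big),\qquad N<s\le2N.$$
Then $\Pi_{\{s\}}w_s=0$, and $P_Bw_s=0$ for every $B\in\mathcal B_s$. Both $\Pi_M$ and the $\omega$-product laws are invariant under the permutations defining $P_M$. This proves (b).

**Step 2: positivity.** We show by induction that, for $N<s\le 2N$, we have $w_s=\theta x_su_sV_{s-1}$, where $u_s$ does not depend on $x_s$ and
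$$|u_s|\le\prod_{B\in\mathcal B_s}(1_{G_B}+\rho_B)\le2,\qquad|u_s-1_{G^s}|\le1/8.\tag{3.4}$$
If this holds before time $s$, all earlier ratios $V_r/V_{r-1}$ lie in $[1-3\theta,1+2\theta]$. Changing the signs in $[s-R,s)$ therefore multiplies $V_{s-1}$ by at most $e^{6\theta R}$. By (3.2) and (3.3), for each $\mathcal C\subset\mathcal B_s$,
$$0\le\Big[\prod_{B\in\mathcal C}P_B\Big](V_{s-1}1_{G^s})\le V_{s-1}\prod_{B\in\mathcal C}\rho_B\prod_{B\in\mathcal B_s\setminus\mathcal C}1_{G_B}.$$
Summing over $\mathcal C$ gives (3.4), since $e^{1/10}-1<1/8$. In particular $0<V_s\le e^{2\theta s}$, and (a) follows.

**Step 3: gaps.** Let $N<s\le2N$ and $s>t+k$. Put $m=s-t$ and $t'=\max(t,2N')$. Then $t'-t\le3\varepsilon m$, and each tile meeting $(t',s)$ has length at most $\ell_1+\varepsilon m$. Hence the tiles contained in $(t',s)$ have total length at least $m/2-\ell_1$. For each of them, $\Pi_B(1_{G_B}+\rho_B)\le2\rho_B\le e^{-\kappa|B|/4}$. By (3.4),
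$$\Pi_{(t,s]}|w_s|\le2\theta V_te^{2\theta m}e^{-\kappa(m/2-\ell_1)/4}\le2\theta e^{\ell_1}e^{-\kappa m/10}V_t .$$

If $k\ge2\ell_1+5\varepsilon m$, then $(t',t+k]$ has at least $2(\ell_1+\varepsilon m)$ points. It then contains a tile of $\mathcal B_s$, so $\Pi_{(t,t+k]}w_s=0$. Thus only $m>(k-2\ell_1)_+/(5\varepsilon)$ contributes to the sum in (c). Summing the geometric series, and using $\kappa/(50\varepsilon)\ge c$ and (3.2), proves (c).

**Step 4: growth.** We have $P_MS=\sum_{t\in M}r_tx_t$, where $r_t$ is the proportion of $\{t'\in M:\omega_{t'}=\omega_t\}$ lying in the second half of $M$. In the setting of (d), the ergodic theorem gives $\max_t|r_t-1/2|\to0$ as $N\to\infty$. So $(S-P_MS)/N'\to b/2>\beta$ in probability, and $\mathbb P(G_M)\to1$.

For a tile, $\mathbb P(G_B^c)\le e^{-2\beta^2|B|}\le\rho_B$. Hence for large $N$, (3.3) and (3.4) give $\mathbb Eu_s\ge1/2$ for all $N<s\le2N$. Put $u_s=0$ for $s\le N$. The inequality $\log(1+z)\ge z-z^2$ for $|z|\le1/2$ yields
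$$\log(V_s/V_{s-1})\ge\theta x_su_s-10\theta^2.$$
Since $x_s$ is independent of $u_s$ and $\theta\le\beta/40$,
$$\mathbb E\log V_{2N}\ge\tfrac32\theta\beta N-20\theta^2N\ge\theta\beta N.\qquad\square$$

We now start such weights at all times and on many scales.

**Lemma 3.2.** *Keep the parameters of Lemma 3.1. Let $\mathcal N$ be a set of admissible integers, each more than twice the preceding one, and let $\alpha_N>0$ satisfy $\sum_{N\in\mathcal N}\alpha_N=\theta^2$. There are probability measures $Q^\omega$ on $\{\pm1\}^{\mathbb Z}$, measurable and shift-equivariant in $\omega$, with the following properties, where $D_n$ is the density of $(x_1,\dots,x_n)$.*

*(i) The law of $(x_t)_{t\le0}$ depends only on $(\omega_t)_{t\le0}$. Also $D_n>0$, and $D_n=1$ if $\min\mathcal N\ge2n$. In particular each $x_t$ is uniform.*

*(ii) For $0\le k<n$, the conditional law of $(x_t)_{k<t\le n}$ given $(x_t)_{t\le0}$ is a.s. within $\eta e^{-ck}$, in total variation, of a law depending only on $\omega_1,\dots,\omega_n$.*

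*(iii) There is a function $\bar D_n\ge D_n$ of $(x_t,\omega_t)_{1\le t\le n}$ such that, under every $\omega$-product law,*
$$\theta^2\le\mathbb ED_n\le\mathbb E\bar D_n\le\prod_{N\in\mathcal N,\ N<2n}e^{3N}.$$

*(iv) For $N\in\mathcal N$ and $n=2N-N'$, we have $D_n\ge\alpha_N\Pi_{(-N',0]}V^N_{2N}$. Here $V^N$ is the weight of scale $N$, evaluated on the coordinates in $(-N',n]$.*

*Proof.* For an interval $[a,r]$, put
$$W[a,r]=\sum_N\alpha_Nw^N_{r-a+1},\qquad V[a,r]=\sum_N\alpha_NV^N_{r-a+1},$$
both evaluated on the coordinates in $[a,r]$. The first sum has at most one nonzero term. Let $Z[v,n]$ be the sum, over all families of disjoint subintervals of $[v,n]$, of the product of their weights $W$. The empty family contributes $1$. Then
$$Z[v,n]=Z[v,n-1]+\sum_{a=v}^nZ[v,a-1]\,W[a,n].\tag{3.5}$$
Since $V[n,n]=\theta^2$, (3.1) and (3.5) give by induction on $n$
$$Z[v,n]=(1-\theta^2)^{n-v+1}+\sum_{a=v}^nZ[v,a-1]\,V[a,n].\tag{3.6}$$
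Thus $Z[v,n]>0$. By (3.5) and (b), $\Pi_{\{n\}}Z[v,n]=Z[v,n-1]$. So $Z[v,n]$ is a probability density.

For $v\le0<n$, separating the families in which an interval contains both $0$ and $1$ gives
$$Z[v,n]=Z[v,0]Z[1,n]+\sum_{v\le a\le0<r\le n}Z[v,a-1]\,W[a,r]\,Z[r+1,n].\tag{3.7}$$
Average over $[v,0]$. By (b), a term of scale $N$ survives only if $1-a<2N'$ and $N<r-a+1\le2N$. This forces $N<2n$ and leaves at most $N^2$ pairs $(a,r)$ for that scale. Hence, for all sufficiently negative $v$, the marginal of $Z[v,n]$ on $[1,n]$ is
$$D_n=Z[1,n]+\sum_{a\le0<r\le n}\big(\Pi_{[a,0]}W[a,r]\big)Z[r+1,n].\tag{3.8}$$
The same holds for any window. These consistent marginals define $Q^\omega$, and (i) follows.

For (ii), divide (3.7) by $Z[v,0]$ to get the conditional density of $x_1,\dots,x_n$, and apply $\Pi_{[1,k]}$. The terms with $r\le k$ vanish by (b). Each $Z[r+1,n]$ is a probability density. So, by (c) and (3.6), the other terms of the sum have total $L^1$ norm at most
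$$\eta e^{-ck}\sum_{a=v}^0\frac{Z[v,a-1]\,V[a,0]}{Z[v,0]}\le\eta e^{-ck}.$$
The first term, $\Pi_{[1,k]}Z[1,n]$, defines the required law. Letting $v\to-\infty$ proves the bound conditionally on any finite part of the past. Martingale convergence gives (ii).

For (iii), define $\bar D_n$ by replacing each surviving factor $\Pi_{[a,0]}W[a,r]$ of scale $N$ in (3.8) by $e^N$. Under an $\omega$-product law, the weights of disjoint intervals are independent and centred, so every $Z$ has mean $1$. Hence $\mathbb E\bar D_n\le1+\sum_{N<2n}N^2e^N$, which gives the upper bound.

Next, (3.1) implies $\sum_{r=1}^nW[a,r]\ge-(1-\theta^2)V[a,0]$ for $a\le0$. Integrating (3.7) in $x_1,\dots,x_n$ against the $\omega$-product law and using (3.6), we obtain at least $\theta^2Z[v,0]$. Averaging over $[v,0]$ gives the lower bound.

For (iv), keep only the term of (3.6) with $a=1-N'$ and scale $N$, and average over $[v,0]$. $\square$

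## 4 Proofs of the main results

Put
$$a_n(\delta)=\sup_A\mathbb P\big(2(L_n(A)-\mu(A))>\delta\big),$$
the supremum being over Borel sets. The first part of the next lemma is the partition argument of [5], [9].

**Lemma 4.1.** *(a) If $0<\delta'<\delta$, then $\mathbb P(J_n>\delta)\le e^{o(n)}a_n(\delta')$.*

*(b) For a Borel set $A$, let $g_n(y)=\int_AK_{h_n}(x-y)\,dx$. Then $0\le g_n\le1$, $g_n\to1_A$ in $L^1(\mu)$, and $J_n\ge2(L_n(g_n)-\mu(A))$.*

*Proof.* (a) Let $\zeta=(\delta-\delta')/5$. Choose a cube whose complement has $\mu$-mass at most $\zeta$, and $\rho>0$ with $\|K(\cdot-z)-K\|_1\le\zeta$ for $|z|\le\rho$. Divide the cube into $O(h_n^{-d})=o(n)$ cells of diameter at most $\rho h_n$, and add its complement as one more cell. Moving the mass of each bounded cell to one of its points gives
$$J_n\le\|K_{h_n}*f-f\|_1+4\zeta+\sum_C|L_n(C)-\mu(C)|.$$
The first term tends to $0$. The sum is the maximum of $2(L_n(A)-\mu(A))$ over the $2^{o(n)}$ unions $A$ of cells.

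(b) We have $g_n(y)=\int K(z)1_A(y+h_nz)\,dz$. These uniformly bounded functions tend to $1_A$ in $L^1_{\rm loc}$, hence in $L^1(\mu)$. Finally, $J_n\ge2\int_A(f_n^*-f)$. $\square$

### 4.1 Proof of Theorem 2.1

**Step 1: the process.** We may assume $c\ge1$. For each $i\ge1$, apply Lemma 3.1 with
$$c_i=2^ic,\qquad\beta_i=4^{-i},\qquad\eta_i=2^{-i-1}e^{-c_i},$$
obtaining $\theta_i$. Choose disjoint infinite sets $\mathcal N_i$ of integers admissible for the respective parameters. Give the $r$-th element $N$ of $\mathcal N_i$ the weight $\alpha_N=2^{-r}\theta_i^2$. Choosing the elements one at a time, we can arrange that $\alpha_N\ge1/N$ and that $\bigcup_i\mathcal N_i=\{N_1<N_2<\cdots\}$ satisfies $N_{j+1}\ge N_j^3$. Lemma 3.2 provides $Q_i^\omega$, $D_n^i$ and $\bar D_n^i$.

Define sequences of signs $\xi^1,\xi^2,\dots$ successively. Given its predecessors, $\xi^i$ has law $Q_i^\omega$ in the environment $\omega_t=(\xi^1_t,\dots,\xi^{i-1}_t)$, which is constant for $i=1$. Let $(U_t)$ be i.i.d. uniform on $[0,1]$ and independent of all the signs.

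The sequence $(U_t,\xi^1_t,\xi^2_t,\dots)$ is stationary. By (i), its marginal is the product of the uniform laws. Atomless standard probability spaces are isomorphic modulo null sets, so we identify this marginal space with $(\mathbb R^d,\mu)$. This defines $X_t$.

**Step 2: mixing.** Fix $n\ge k\ge1$. Put $t_0=0$ and $t_i=t_{i-1}+\lfloor2^{-i}k\rfloor$, so that $t_i<k$. Also put
$$e_i=\eta_ie^{-c_i(t_i-t_{i-1})}\le2^{-i-1}e^{-ck}.$$
We claim that the law of $(\xi^1,\dots,\xi^i)$ on $(t_i,n]$, given these sequences up to time $0$, is a.s. within $e_1+\dots+e_i$ of a fixed law.

Assume this for $i-1$, and let $\omega$ be the environment of $\xi^i$. By (i), conditioning also on the past of $\xi^i$ does not change the conditional law of the future of $\omega$. Now condition on all of $\omega$ and on the past of $\xi^i$. By (ii), with origin $t_{i-1}$, the law of $\xi^i$ on $(t_i,n]$ is within $e_i$ of a law depending only on $\omega|_{(t_{i-1},n]}$. Composing the two approximations proves the claim.

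The unconditional law obeys the same bound. So $(\xi^1,\dots,\xi^i)$ has $\phi_k\le2\sum_je_j\le e^{-ck}$, and in particular it is ergodic. Approximation by cylinder events extends the bound to all the signs together. Adjoining $(U_t)$ does not change it.

**Step 3: the lower limit.** Take $n=N_j^2$, so that only $N_1,\dots,N_j$ are less than $2n$. The density $D$ of $(X_1,\dots,X_n)$ with respect to $\mu^{\otimes n}$ is at most $\prod_i\bar D^i_n$, and only finitely many factors differ from $1$.

For a Borel set $A$ and $\lambda\ge0$, let $\nu$ be the probability measure proportional to $e^{\lambda1_A}\mu$. Under $\nu^{\otimes n}$, the conditional law of $\xi^i$ given its environment $\omega$ is an $\omega$-product law. Integrating the factors in decreasing order of $i$ and using (iii),
$$\frac{\mathbb Ee^{\lambda nL_n(A)}}{\big(\int e^{\lambda1_A}d\mu\big)^n}=\int D\,d\nu^{\otimes n}\le e^{3(N_1+\dots+N_j)}\le e^{6\sqrt n}.$$
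Chernoff's bound gives $a_n(\delta')\le e^{6\sqrt n-nI_0(\delta')}$. Lemma 4.1(a) and the continuity of $I_0$ prove the first inequality in (2.1).

**Step 4: the upper limit.** Fix $\delta$, and choose $i$ with $3\beta_i\le\delta/2$. Let $p$ attain the minimum defining $I_0(\delta)$. Choose $q\in(p+\delta/2,1)$ with
$$\mathrm{kl}(q,p)\le I_0(\delta)+\theta_i\beta_i/4.$$
In the marginal space, put
$$A=\{U\le p+p(1-p)\xi^i\},\qquad\psi=\frac qp1_A+\frac{1-q}{1-p}1_{A^c},\qquad d\nu=\psi\,d\mu.$$
Then $\mu(A)=p$, $\nu(A)=q$ and $\int\xi^id\nu=q-p\ge3\beta_i$.

Let $N\in\mathcal N_i$ and $n=2N-N'$. Define a probability measure by
$$\frac{d\tilde{\mathbb P}}{d\mathbb P}=\frac{\prod_{t=1}^n\psi(X_t)}{D^i_n}.$$
Under $\tilde{\mathbb P}$ the environment of $\xi^i$ keeps its law. The pairs $(U_t,\xi^i_t)_{1\le t\le n}$ are i.i.d., independent of the environment, and distributed as under $\nu$. The conditional laws of $\xi^{i+1},\xi^{i+2},\dots$ are unchanged. Hence, by (i), each of $X_1,\dots,X_n$ has law $\nu$.

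As $N\to\infty$, we therefore have $L_n(A)\to q$ in $\tilde{\mathbb P}$-probability, and
$$\tilde{\mathbb E}|L_n(g_n)-L_n(A)|\le\int|g_n-1_A|\,d\nu\to0.$$
Lemma 4.1(b) gives $\tilde{\mathbb P}(J_n>\delta)\to1$.

By (iv), Jensen's inequality and Lemma 3.1(d), $\tilde{\mathbb E}\log D_n^i\ge\theta_i\beta_iN-\log N$ for large $N$. Since $N\ge n/2$, the relative entropy satisfies
$$H(\tilde{\mathbb P}\mid\mathbb P)=n\,\mathrm{kl}(q,p)-\tilde{\mathbb E}\log D^i_n\le n\big(I_0(\delta)-\theta_i\beta_i/4\big)+\log N.$$
Apply the entropy inequality $\tilde{\mathbb P}(E)\log(1/\mathbb P(E))\le H(\tilde{\mathbb P}\mid\mathbb P)+\log2$ to $E=\{J_n>\delta\}$. It gives
$$\limsup_{n\to\infty}\frac1n\log\mathbb P(J_n>\delta)\ge-I_0(\delta)+\theta_i\beta_i/4.\qquad\square$$

### 4.2 Proof of Proposition 2.5

Repeat Step 1 with constant environments, so that the sequences $\xi^i$ are independent. Step 2 still applies. Put $Y_t=\sum_i(-2)^{-i}\xi^i_t$ and $\lambda_i=(-2)^{-i}\lambda$. Then
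$$\frac1n\log\mathbb Ee^{\lambda(Y_1+\dots+Y_n)}=\sum_i\log\cosh\lambda_i+\frac1n\sum_i\log\mathbb E_iD^i_n,$$
where $\mathbb E_i$ refers to i.i.d. signs of mean $\tanh\lambda_i$. Along $n=N_j^2$, the last term is at most $6/\sqrt n$, by (iii).

If $\lambda\ne0$, fix $i$ with $\tanh\lambda_i\ge3\beta_i$, and take $n=2N-N'$ with $N\in\mathcal N_i$ large. By (iv), Jensen's inequality and (d), $\log\mathbb E_iD_n^i\ge\theta_i\beta_iN-\log N$. By (i), (iii) and the choice $\alpha_{N_j}\ge1/N_j$, the other summands total at least $-\sum_{N_j<2n}\log N_j=-o(n)$. So the last term has upper limit at least $\theta_i\beta_i/2>0$. $\square$

### 4.3 Proof of Theorem 2.2

Define the nondecreasing function $I(\delta)=-\limsup_n n^{-1}\log a_n(\delta)$. We need two lemmas, valid for every stationary sequence with a marginal density.

**Lemma 4.2.** *The function $I$ is continuous on $(0,2)$, and $I\le I_0$.*

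*Proof.* Fix $p_0,p_1\in(0,1)$, $q_0,q_1\in(0,1]$ and $\zeta\in(0,1)$. Put $H=\max_u\mathrm{kl}(q_u,p_u)$. Given $n$ and a Borel set $A$, partition $A$ and $A^c$ into finitely many cells of $\mu$-mass at most $n^{-2}$. Independently of the sample, form a random set $A'$ by selecting cells independently, with probability $p_1$ inside $A$ and $p_0$ outside. By Hoeffding's inequality,
$$\mu(A')\le p_1\mu(A)+p_0\mu(A^c)+\zeta\tag{4.1}$$
except with probability at most $e^{-2\zeta^2n^2}$.

Now fix the sample, and change the selection probabilities of the at most $n$ occupied cells to $q_1$ and $q_0$. Since $L_n(A')\in[0,1]$, the event
$$L_n(A')\ge q_1L_n(A)+q_0L_n(A^c)-\zeta\tag{4.2}$$
has new probability at least $\zeta$. Under the new law, the log-likelihood ratio has mean at most $nH$ and variance $O(n)$. So for large $n$, uniformly in $A$ and in the sample, the original probability of (4.2) is at least $\frac\zeta2e^{-n(H+\zeta)}$.

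Averaging over $A'$ shows that $a_n(\delta)$ is at least the joint probability that $2(L_n(A')-\mu(A'))>\delta$. First take $p_0=p_1=p$ and $q_0=q_1>p+\delta/2$. Letting $\zeta\to0$ and optimizing gives $I(\delta)\le I_0(\delta)$.

Next take $q_1=1$, $p_1=1-\tau$, $q_0=\tau$, $p_0=\tau^2$ and $\zeta\le\tau^2/4$, with $\tau$ small. If $2(L_n(A)-\mu(A))>\delta$, then (4.1) and (4.2) imply
$$2(L_n(A')-\mu(A'))>\delta+\tau(2-\delta)-3\tau^2.$$
Choosing $A$ nearly optimal in $a_n(\delta)$, we obtain
$$I\big(\delta+\tau(2-\delta)-3\tau^2\big)\le I(\delta)+H.$$
Here $H\to0$ as $\tau\to0$, independently of $\delta$. Thus the finite monotone function $I$ has no jumps. $\square$

**Lemma 4.3.** *Let $\ell,k\ge1$ and $T=\ell+k$. For a Borel set $A$, put $\bar\pi(r)=\mathbb P(\ell L_\ell(A)\ge r)$. Suppose that the real numbers $r_1,\dots,r_m$ satisfy $\bar\pi(r_u)>\phi_k$ for all $u$ and $\frac1{mT}\sum_ur_u>\mu(A)+\delta/2$. Then*
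$$\liminf_{n\to\infty}\frac1n\log\mathbb P(J_n>\delta)\ge\frac1{mT}\sum_{u=1}^m\log\big(\bar\pi(r_u)-\phi_k\big).$$

*Proof.* Extend $(r_u)$ periodically. In $[1,n]$ place $\lfloor n/T\rfloor$ blocks of length $\ell$, separated by gaps of length $k$. Fix $\zeta>0$, and let $E_u$ be the event that the sum of $g_n(X_t)$ over block $u$ is at least $r_u-\zeta$. Lemma 4.1(b) and the definition of $\phi_k$ give, uniformly in $u$,
$$\mathbb P(E_u\mid E_1\cap\dots\cap E_{u-1})\ge\bar\pi(r_u)-\phi_k-o(1).$$
If $\zeta$ is small and $n$ is large, the intersection of all the $E_u$ implies $J_n>\delta$. $\square$

We can now prove Theorem 2.2. Since $(\phi_k)$ is nonincreasing, the hypothesis gives $\phi_k\to0$ and $\liminf_k\phi_k^{1/k}=0$.

Choose $k$ with $\phi_k<\delta/2$. Splitting the sample into $k$ progressions of step $k$ and applying the Azuma–Hoeffding inequality gives
$$a_n(\delta)\le k\exp\big(-2\lfloor n/k\rfloor(\delta/2-\phi_k)^2\big).$$
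So $I>0$. By Lemmas 4.1(a) and 4.2, the upper limit in (1.1) is at most $-I(\delta)$.

For the lower limit, fix $\delta'\in(\delta,2)$ and $\gamma>I(\delta')$. Let $\tau<(\delta'-\delta)/6$, with $1/\tau$ a positive integer. By hypothesis we can choose $k$ such that, with $\ell=k/\tau$ and $T=\ell+k$,
$$\log(3(\ell+1))\le\tau T,\qquad3\phi_k\le e^{-(\gamma+\tau)T/\tau}.$$
Choose $n\ge T/\tau$ and $A$ with $\mathbb P(2(L_n(A)-\mu(A))>\delta')\ge e^{-\gamma n}$. Put $\pi(r)=\mathbb P(\ell L_\ell(A)=r)$.

Cover $[1,n]$ by $m=\lceil n/T\rceil$ blocks of length $\ell$, each followed by a gap of length $k$. The vector of numbers of visits to $A$ in the blocks has at most $(\ell+1)^m$ values. Take the most probable value $(r_u)$ on the event just chosen. It satisfies
$$\sum_ur_u\ge n\big(\mu(A)+\delta'/2\big)-mk,\qquad\prod_u\min\big(1,\pi(r_u)+\phi_k\big)\ge e^{-(\gamma+\tau)mT}.$$
By the choice of $k$, at most $\tau m$ indices have $\pi(r_u)\le2\phi_k$. Set $r'_u=0$ for these indices and $r'_u=r_u$ for the others. In both cases
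$$\bar\pi(r'_u)-\phi_k\ge\tfrac13\min\big(1,\pi(r_u)+\phi_k\big).$$
Moreover,
$$\frac1{mT}\sum_ur'_u\ge\mu(A)+\delta'/2-3\tau>\mu(A)+\delta/2.$$
By Lemma 4.3, the lower limit in (1.1) is at least $-\gamma-2\tau$. Let $\tau\to0$, then $\gamma\downarrow I(\delta')$, and finally $\delta'\downarrow\delta$. $\square$

### 4.4 Proof of Theorem 2.4

Fix $t\ge1$, and let $\bar\Phi$ be the standard normal tail. We first show that
$$\liminf_{\ell\to\infty}a_\ell(t/\sqrt\ell)\ge\bar\Phi(t)/2.\tag{4.3}$$
Partition $\mathbb R^d$ into $\ell^3$ cells of equal $\mu$-mass. Give the cells independent uniform signs $\sigma_C$, and let $A$ be the union of the positive cells. Then $\mu(A)\le1/2+1/\ell$ with probability tending to $1$. Also
$$2\ell\big(L_\ell(A)-1/2\big)=\sum_Cn_C\sigma_C,\qquad n_C=\ell L_\ell(C).$$
It suffices to show that this sum exceeds $t\sqrt\ell+2$ with probability at least $\bar\Phi(t)/2-o(1)$, uniformly in the sample. Call $C$ heavy if $n_C>\ell^{1/3}$.

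If the heavy cells contain at most $\ell^{0.9}$ sample points, the sum over the other cells has variance at least $\ell-\ell^{0.9}$ and summands bounded by $\ell^{1/3}$. The Berry–Esseen theorem applies to it. The heavy part is independent of it and is nonnegative with probability at least $1/2$, which gives the bound.

Otherwise $\sum n_C^2\ge\ell^{1.2}$. By symmetry and the Paley–Zygmund inequality, the whole sum is then at least $\ell^{0.6}/2$ with probability at least $3/32>\bar\Phi(t)/2$. This proves (4.3).

Choose $k$ with $\phi_k\le\bar\Phi(t)/12$. For small $\delta$, let $\ell$ be the largest integer with $(t\sqrt\ell-2k)/(\ell+k)>\delta$. Then $\ell\sim t^2/\delta^2$. By (4.3), there is a set $A$ with $\bar\pi(r)\ge\bar\Phi(t)/3$ for $r=\ell\mu(A)+t\sqrt\ell/2$. Lemma 4.3 with $m=1$ gives
$$\liminf_{n\to\infty}\frac1n\log\mathbb P(J_n>\delta)\ge\frac{\log(\bar\Phi(t)/4)}{\ell+k}.$$
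Divide by $\delta^2$, let $\delta\to0$, and then let $t\to\infty$. $\square$

## 5 Concluding remarks

Lei and Wu [9, (5.1)] observed that an exponential bound on $|L_n(A)-\mu(A)|$, uniform in $A$, is enough for the exponential convergence of $J_n$. The process of Theorem 2.1 satisfies such a bound, and $\sum_k\phi_k$ can be made as small as one wishes. So neither property yields an exact exponent, even for small $\delta$.

The gap $\theta_i\beta_i/4$ obtained in (2.1) tends to $0$ very rapidly with $\delta$, and we have not determined its largest possible size. The question raised in [9] also covers moderate deviations and the uniform norm, which are not treated here.
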